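\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{The Price of Limiting the Number of Negative\\ Switching Costs in Optimal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much value can be lost in the $m$-modes optimal switching problem with horizon $T$ when, as in the work of El Asri and Fakhouri, at most $K$ switches may have a negative cost. The data are continuous and adapted to a Brownian filtration. We assume that every loop costs at least $\delta$, that the costs are nonnegative at $T$, and that postponing switches costs at most $a$ per unit of time. Let $K\ge m-1$ and $D=(\sqrt{aT/\delta}-\sqrt{K/(m-1)})_+^2$. Up to an error $O(\delta+\sqrt{aT\delta/K})$, the worst-case loss is $(1-1/m)\delta D$ plus a term of exact order $\delta\log(1+D)$, with constants depending only on $m$. For two modes that term is $\frac18\delta\log(1+D)$. The same estimates hold for the worst-case error of the $K$-th step of the usual approximation scheme. Our tools are loop erasure, a randomized spending rule and a martingale Lagrange multiplier.
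\end{abstract}

\noindent\textbf{Keywords.} Real options, Optimal switching, Signed switching costs, Approximation scheme, Stopping times, Lower bounds

\section{Introduction}
In this paper we study the cost of bounding the number of subsidised switches in a finite horizon switching problem.

Consider a power plant with $m$ modes of production. Mode $i$ yields a profit at rate $\psi_i$, and passing from $i$ to $j$ costs $g_{ij}$. This cost is negative when the change attracts a grant, and we then call the switch \emph{subsidised}. Suppose that at most $K$ grants will be paid before the horizon $T$. The owner has two questions:

$(i)$ how large must $K$ be for the limit to be harmless?

$(ii)$ how much can she lose when $K$ is smaller than that?

For positive costs, Djehiche, Hamad\`ene and Popier \cite{DHP} obtained the value $V$ as the limit of the values $Y^K$ of the problems with at most $K$ switches. El Asri and Hamad\`ene \cite[Proposition 4]{EH} proved that an optimal strategy makes $n$ switches with probability at most $C/n$. Gassiat, Kharroubi and Pham \cite{GKP} bounded the second moment of the number of switches.

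El Asri and Fakhouri \cite{EF} allowed signed costs. To control the same scheme they introduced their hypothesis (H4), which bounds the number of subsidised switches by a constant $K$. A negative cost can be collected arbitrarily often by going back and forth, so we read (H4), as Martyr \cite{M} does, as a restriction on strategies. It then defines a value $V_K$ with $Y^K\le V_K\le V$. Existence results without this restriction were obtained by Martyr under a martingale hypothesis, and by Lundstr\"om, Olofsson and \"Onskog \cite{LOO} for semiconcave costs. These results do not say what the restriction costs. We know of no earlier matching upper and lower bounds for $V-V_K$.

Our contribution is to give such bounds, uniformly in $K$ and $T$. Assume that every loop costs at least $\delta$, that the costs are nonnegative at $T$, and that postponing switches costs at most $a$ per unit of time; see [A1]--[A3] below. For $K\ge m-1$ put
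\begin{equation}\label{par}
q=m-1,\qquad \lambda=\frac{aT}{\delta},\qquad \rho=\sqrt{\frac{K}{q\lambda}},\qquad D=\lambda(1-\rho)_+^2 .
\end{equation}
Let $R$ be the supremum of $(V-V_K)/\delta$, or of $(V-Y^K)/\delta$, over all such data. Theorems \ref{upper} and \ref{lower} give
\begin{equation}\label{main}
\frac qm\Big(D+\frac14\log(1+D)\Big)-C\Big(1+\frac1\rho\Big)\le R\le\frac qm\Big(D+A_m\log(1+D)\Big)+C_m\Big(1+\frac1\rho\Big).
\end{equation}
Here $C$ is an absolute constant, $A_m$ and $C_m$ depend only on $m$, and $A_2=\frac14$. The error $1+1/\rho$ is bounded when $K$ is proportional to $\lambda$. When $\rho$ is small, it is comparable to the change in $D$ caused by one more switch.

This answers both questions. As $\lambda\to\infty$, $R$ stays bounded if and only if $K\ge q\lambda-O(\sqrt\lambda)$. If instead $K\sim xq\lambda$ with $0<x<1$, the worst-case loss is asymptotic to $(1-1/m)(1-\sqrt x)^2aT$. For two modes, (\ref{main}) identifies the second term as well:
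\[
R=\tfrac12D+\tfrac18\log(1+D)+O(1+1/\rho).
\]
For $m\ge3$ we obtain the order of the logarithmic term, but not its coefficient.

Several of our devices have relatives elsewhere. Logarithmic losses due to a pathwise budget occur in the online knapsack problem \cite{L}. Adjusting a spending rate to the remaining budget and time is standard there and in the multisecretary problem \cite{AG}. Our martingale multiplier is in the spirit of the duality for multiple stopping \cite{MH}, and our randomization for two modes is systematic sampling \cite{Mad}. Switching budgets have also been studied in online learning \cite{AT}, where the benchmark is the best fixed action.

The plan is as follows. Section 2 states the problem and the assumptions. Section 3 introduces delayed strategies and a spending rule. Section 4 combines them to prove the upper bound. Section 5 constructs the examples that give the lower bound.

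\section{Formulation of the problem and assumptions}
\subsection{Setting of the problem}
Let $(\mathcal F_t)_{t\le T}$ be the completed filtration of a Brownian motion, and let $\I=\{1,\dots,m\}$ with $m\ge2$. The profits $\psi_i$ and the costs $g_{ij}$, $i\neq j$, are continuous adapted processes with square integrable suprema. This is the setting of \cite[Section 3]{EF}, where the state process is any continuous adapted process.

A strategy $\alpha=(\tau_n,\xi_n)_{n\ge1}$ consists of nondecreasing stopping times $\tau_n\le T$ and $\mathcal F_{\tau_n}$-measurable modes $\xi_n\ne\xi_{n-1}$, with $\xi_0=1$. Only the indices with $\tau_n<T$ count as switches. We write $u_t$ for the left-continuous mode process and set
\[
J(\alpha)=E\Big[\int_0^T\psi_{u_t}(t)\,dt-\sum_{n\ge1}g_{\xi_{n-1}\xi_n}(\tau_n)\one_{[\tau_n<T]}\Big].
\]
As in \cite{M}, a strategy is admissible if it makes a.s.\ finitely many switches and the partial sums of its costs are dominated by an integrable variable.

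Let $V$ be the supremum of $J$ over admissible strategies. Let $V_K$ be the supremum over those with a.s.\ at most $K$ subsidised switches, and $Y^K$ the supremum over those with at most $K$ switches in all. The last quantity is the value $Y_0^{1,K}$ of the scheme in \cite{DHP,EF}. Clearly $Y^K\le V_K\le V$, and truncating a strategy shows that $Y^K\uparrow V$.

\subsection{Assumptions}
A \emph{route} is a sequence $\pi=(i_0,\dots,i_l)$ of distinct modes. It has $l\le q$ switches and is \emph{trivial} if $l=0$. A \emph{loop} is a sequence with $l\ge2$ and $i_l=i_0$, whose modes are otherwise distinct; it has at most $m$ switches. In both cases put $g_\pi=\sum_{n=1}^lg_{i_{n-1}i_n}$. We fix $a,\delta>0$ and assume:

\medskip
\noindent\textbf{[A1]} $g_\pi(t)\ge\delta$ for every loop $\pi$ and every $t\le T$.

\noindent\textbf{[A2]} $g_{ij}(T)\ge0$ for $i\ne j$.

\noindent\textbf{[A3]} For every nontrivial route $\pi$ from $i$ to $j$, the process
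\[
S^\pi_t=g_\pi(t)+\int_0^t\big(\psi_j(s)-\psi_i(s)-a\big)\,ds
\]
is a supermartingale.

\begin{remark}
[A1] is a uniform no-free-loop condition, and [A2] is the terminal condition used in \cite[Lemma 3.1]{EF}. For constant costs, [A3] says that $|\psi_i-\psi_j|\le a$. For smooth costs with derivatives of polynomial growth, driven by a diffusion with generator $\mathcal A$ and Lipschitz coefficients, it follows from $(\partial_t+\mathcal A)g_\pi+\psi_j-\psi_i\le a$. Some bound of this kind is needed, since the lower bound in (\ref{main}) tends to infinity with $a$.
\end{remark}

In all proofs we rescale money and time so that $a=\delta=1$ and $T=\lambda$.

\section{Delayed strategies and a spending rule}
\subsection{Delayed copies of a strategy}
Let $\alpha$ have a bounded number of switches. A \emph{delayed copy} $\alpha'$ of $\alpha$ keeps a route $\pi$ from its own mode to the mode of $\alpha$. Initially $\pi$ is trivial, and it changes in two ways.
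\begin{itemize}
\item Each switch of $\alpha$ is appended to $\pi$. If the new mode already lies on $\pi$, the resulting loop is erased.
\item At stopping times of its choice before $T$, the copy \emph{catches up}: it performs the switches of $\pi$, and $\pi$ becomes trivial.
\end{itemize}
Simultaneous events are processed one after another. We say that the copy \emph{lags} while $\pi$ is nontrivial, and we put
\[
\Lambda=(\text{total time spent lagging})-(\text{number of erased loops}).
\]

\begin{lem}\label{delay}
Assume [A1]--[A3] with $a=\delta=1$. Then $J(\alpha)-J(\alpha')\le E[\Lambda]$.
\end{lem}
\textit{Proof.} Let $\Gamma_t$ be the profit of $\alpha$ up to $t$, minus that of $\alpha'$, plus the current cost $g_\pi(t)$ of the current route. Catching up leaves $\Gamma$ unchanged, and so does a switch of $\alpha$ that closes no loop. A switch that closes a loop lowers $\Gamma$ by the cost of that loop, which is at least $1$.

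Between these events, $d\Gamma=dS^\pi+dt$ if $\pi$ is nontrivial, and $d\Gamma=0$ otherwise. The route changes a bounded number of times, so optional sampling gives $E[\Gamma_T]\le E[\Lambda]$. Finally, $J(\alpha)-J(\alpha')\le E[\Gamma_T]$ by [A2].\qed

\subsection{A spending rule}
This subsection is deterministic. Finitely many \emph{ticks} occur in $[0,T)$, possibly several at one time. A \emph{rule} produces, from the past ticks only, a function $P$ with values in $[0,1]$. Later the ticks will count the switches of $\alpha$, and $P$ will be the probability of following them.

Let $P_k$ be the value of $P$ just before the $k$-th tick, and let $\dec(P)$ be the total decrease of $P$. Put
\[
\mathcal C(P)=q\int_0^T(1-P_t)\,dt-\sum_k(1-P_k).
\]

\begin{lem}\label{rule}
Let $\beta\ge0$, $w_0>0$, $\kappa=\sqrt{1+4\beta}$ and $y_0=(\sqrt{qT+100\kappa^2}-\sqrt{w_0})_+$. There is a rule such that, for every sequence of ticks,
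\begin{align}
\sum_kP_k+\beta\dec(P)&\le w_0+\beta,\label{r1}\\
\mathcal C(P)+\beta\dec(P)&\le y_0^2+\frac{\kappa^2}4\log(1+y_0^2)+9\kappa^2.\label{r2}
\end{align}
Moreover $P$ does not increase at ticks. Between ticks it is continuous and nondecreasing, apart from at most one drop to $0$.
\end{lem}
\textit{Proof.} Define
\[
\phi(y)=y+\frac{\kappa^2}{4y}\quad(y\ge\kappa),\qquad
\phi(y)=\frac{5\kappa}4\exp\frac{3(y-\kappa)}{5\kappa}\quad(y\le\kappa).
\]
This function is $C^1$, convex and positive, with $0<\phi'\le1$ and $\phi''\le\phi'$. The function $\gamma(y)=\phi(y)-y$ is positive and decreasing. The function $f(y)=2\int_{-\infty}^y\phi$ satisfies
\begin{equation}\label{f}
y_+^2\le f(y)\le y_+^2+\frac{\kappa^2}4\log(1+y_+^2)+\frac{25}6\kappa^2 .
\end{equation}

The rule keeps a budget $w$, initially $w_0$. Write
\[
r=\sqrt{100\kappa^2+q(T-t)},\qquad v=\sqrt w,\qquad y=r-v .
\]
Below, $\phi$, $\phi'$ and $\gamma$ are evaluated at $y$. Set
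\[
P=1-\frac{\phi}r=\frac{v-\gamma}r,\qquad d=\frac{\phi'}{r^2}.
\]
At each tick, $w$ is replaced by $w'=w-P-\beta d$. At the first moment when $rv\le2\kappa^2$, the rule stops and $P$ drops to $0$ for good.

\emph{Step 1: between ticks.} We check that $P\ge0$ and $r\phi'\ge\phi$ before the stop. The second inequality means that $P$ is nondecreasing in $t$.

If $y\le\kappa$, both follow from $r\ge10\kappa$. If $y\ge\kappa$, then $yv\ge\kappa^2$, because one of $y$ and $v$ is at least $r/2$. Hence $v\ge4\gamma$, so $P\ge0$ and $r\phi'-\phi=v\phi'-2\gamma\ge0$.

We also have
\begin{equation}\label{time}
\frac{d}{dt}f(y)=-q(1-P).
\end{equation}

\emph{Step 2: at a tick.} A direct computation gives
\[
w'=\Big(v-\frac1{2r}\Big)^2+\frac{F}{r^2},\qquad F=\gamma r-\frac14-\beta\phi'\ge\gamma r-\frac{\kappa^2}4 .
\]
Put $\phi'_+=\phi'(y+\frac1{2r})$, so that $\phi'\le\phi'_+\le e^{1/20}\phi'$. We claim that
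\begin{equation}\label{key}
\frac{\phi F}{v}\ge\frac{\kappa^2}4\phi'_+ .
\end{equation}
If $y\ge\kappa$, then $\gamma y=\kappa^2/4$. So $F\ge\gamma v$ and $\phi\gamma\ge\kappa^2/4$, which gives (\ref{key}).

If $y\le\kappa$, then $\gamma\ge\kappa/4$ and $v\le r+\gamma$. Since $r\ge10\kappa$,
\[
\gamma r\ge\frac{\kappa r}6+\frac{10}3\kappa\gamma\ge\frac{\kappa(r+\gamma)}6+\frac{\kappa^2}4 .
\]
Thus $F/v\ge\kappa/6$. Here $\phi=\frac53\kappa\phi'$, and $\frac5{18}>\frac14e^{1/20}$, so (\ref{key}) holds again.

In particular $F>0$ and $0<w'\le w$. The increase $\Delta=v-\sqrt{w'}$ of $y$ therefore satisfies
\[
0\le\Delta\le\frac1{2r}-\frac{F}{2r^2v}.
\]
Unless the rule stops, $P$ decreases by at most $\Delta\phi'_+/r\le d$. By (\ref{key}),
\begin{equation}\label{tick}
f(y+\Delta)-f(y)\le2\phi\Delta+\phi'_+\Delta^2\le\frac\phi r-\frac{(\kappa^2-1)\phi'_+}{4r^2}\le1-P-\beta d .
\end{equation}

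\emph{Step 3: conclusion.} We have $\dec(P)\le1+\sum d$, the sum being over the ticks before the stop. Since $w$ stays positive, (\ref{r1}) follows.

If the rule stops, then $y>0$ at that moment, and the remaining contribution to $\mathcal C(P)$ is at most
\[
r^2\le y^2+2rv\le f(y)+4\kappa^2 .
\]
Adding (\ref{time}) and (\ref{tick}) and using (\ref{f}) gives (\ref{r2}).\qed

\section{The upper bound}
\subsection{From the rule to a strategy}
Inequality (\ref{r1}) controls an average number of switches, whereas the limit $K$ must hold on every path. The next lemma removes this difficulty. A \emph{seed} is a point of an auxiliary probability space.

\begin{lem}\label{round}
There are constants $\beta_m\ge0$ and $B_m>0$, with $\beta_2=0$, having the following property. Let $\alpha$ have a bounded number of switches. One can define ticks, adapted to the past of $\alpha$, such that every rule of Lemma \ref{rule} yields a family of delayed copies, indexed by a seed, for which on every path:
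\begin{itemize}
\item[$(i)$] each copy makes at most $\sum_kP_k+\beta_m\dec(P)+B_m$ switches;
\item[$(ii)$] the average of $m\Lambda$ over the seed is at most $\mathcal C(P)+\beta_m\dec(P)+B_m$.
\end{itemize}
\end{lem}
\textit{Proof for $m=2$.} The ticks are the $N$ switches of $\alpha$, and the seed $U$ is uniform on $[0,1)$. For $1\le k<N$, let $x_k$ be the minimum of $(1-P)/2$ between switches $k$ and $k+1$. Put $s_k=x_1+\dots+x_k$ and $s_0=0$.

After switch $k$, the copy catches up at the first moment when the fractional part $\{U-s_{k-1}\}$ is at least $(1-P)/2$. At any time $t$ it therefore lags with probability at most $(1-P_t)/2$.

If $\{U-s_{k-1}\}<x_k$, then $\{U-s_k\}\ge\frac12$. So a copy never waits through two consecutive intervals. It follows that switch $k+1$ erases a loop exactly when $U+\mathbb Z$ meets $[s_{k-1},s_k)$. For $N\ge1$, the number of erased loops thus has mean $s_{N-1}$ and is always at least $s_{N-1}-1$.

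Apart from at most one index, $x_k=(1-P_{k+1})/2$. Hence $2s_{N-1}\ge\sum_k(1-P_k)-2$. Each erased loop saves two switches, so $(i)$ and $(ii)$ hold with $B_2=4$. The case $N=0$ is trivial.

\medskip
\noindent\textit{Proof for $m\ge3$.} In this proof $O(\cdot)$ involves constants that depend only on $m$, and not on the rule.

\emph{Step 1: periods and ticks.} Let $L=2m^2q$. For each $j\in\I$, cut the sequence of switches of $\alpha$ into consecutive \emph{$j$-periods}. A period ends at its first switch into $j$ or at its $L$-th switch, whichever comes first. It is \emph{long} if it ends in this way without entering $j$. The last period is interrupted by $T$ and is not long.

Each switch produces one tick, and $2q$ further ticks for every $j$ such that it ends a long $j$-period. A period lasts from the end of the preceding one until the ticks of its last switch have been processed.

For a period, let $\ell$ be its number of switches, $p$ the maximum of $P$ in it, and $o$ the oscillation of $P$ in it. For each $j$,
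\begin{equation}\label{osc}
\sum_{j\text{-periods}}o\le1+2\dec(P).
\end{equation}
We have $|p-P_k|\le o$ for every tick $k$ of the period. Consecutive periods share a value of $P$, so their maxima differ by at most the sum of their oscillations.

\emph{Step 2: the copies.} The seed $(j,U)$ is uniform on $\I\times[0,1)$. For fixed $j$, each $U$ has an \emph{account}, initially $0$. At the start of each $j$-period, order $[0,1)$ by increasing account, breaking ties by the value of $U$. The \emph{rank} of $U$ is the Lebesgue measure of the set of points preceding it. The rank is uniformly distributed.

A copy is \emph{active} from the first moment of the period at which $P$ is at least its rank, until the end of the period. It catches up on becoming active, and after every switch while active. Every copy also catches up whenever $\alpha$ enters $j$. At the end of the period, the account of each active copy increases by
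\[
\ell+q\,\one_{[\text{the period is long}]}+q\,\one_{[\text{the preceding period is long}]}.
\]

\emph{Step 3: proof of $(i)$.} Unless the preceding period was long, a copy starts a period with a trivial route. So in a period in which it becomes active it makes at most $\ell$ switches, plus $q$ if the preceding period was long.

In any other period it moves only if $\alpha$ enters $j$ while the copy is outside $j$, and it then makes at most $q$ switches. This can happen at the first entry into $j$. At a later entry it requires the copy to have been active in a long period since the previous entry. Hence the number of switches of a copy is at most its final account plus $q$.

In each period the lowest accounts receive a common increment of at most $L+2q$. By induction, any two accounts differ by at most $L+2q$. It remains to bound the mean account. By Step 1 it equals
\[
\sum_{j\text{-periods}}p\,(\ell+2q\one_{[\rm long]})+O(1+\dec(P)).
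\]
Each period contains at least $\ell+2q\one_{[\rm long]}$ ticks. So the mean account is at most $\sum_kP_k+O(1+\dec(P))$, which proves $(i)$.

\emph{Step 4: proof of $(ii)$.} A copy does not lag when $\alpha$ is in $j$ or when it is active. Averaging over the seed, the lagging time is at most $\frac qm\int_0^T(1-P_t)\,dt$.

A copy stays inactive throughout a period with probability $1-p$. We count the loops it erases in that period.
\begin{itemize}
\item In a long period, $\alpha$ stays after the first switch among the $q$ modes other than $j$. Every $q$ consecutive later switches thus erase a loop. The count is at least $\lfloor(L-1)/q\rfloor=L/m+2q+1$.
\item In a period that starts and ends with an entry into $j$, all $\ell$ switches are erased. The count is at least $\ell/m$.
\item In any period the count is at least $(\ell-q)/m\ge\ell/m-1$, because a route has at most $q$ switches.
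\end{itemize}
The third estimate is needed only for the first period, the last one, and those following a long period. In the latter case, the term $-1$ is offset by the term $+1$ of the long period, up to an error controlled by (\ref{osc}). Given $j$, the mean number of erased loops is therefore at least
\[
\sum_{j\text{-periods}}(1-p)\Big(\frac\ell m+2q\one_{[\rm long]}\Big)-O(1+\dec(P)).
\]
Now average over $j$. The ordinary tick of a switch has weight $1/m$ for every $j$. Each further tick has weight $1$ for the one $j$ that produced it. By (\ref{osc}), the average is at least $\frac1m\sum_k(1-P_k)-O(1+\dec(P))$. This proves $(ii)$.\qed

\subsection{The estimate of the loss}
\begin{thm}\label{upper}
Assume [A1]--[A3] and $K\ge m-1$. With the notation (\ref{par}),
\[
V-V_K\le V-Y^K\le\frac qm\,\delta\big(D+A_m\log(1+D)\big)+C_m\delta\Big(1+\frac1\rho\Big),
\]
where $A_m$ and $C_m$ depend only on $m$, and $A_2=\frac14$.
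\end{thm}
\textit{Proof.} Since $Y^n\uparrow V$, it suffices to bound $J(\alpha)-Y^K$ for a strategy $\alpha$ with a bounded number of switches. Put $K_0=\beta_m+B_m$.

Suppose first that $K\ge2K_0$. Use the rule of Lemma \ref{rule} with $\beta=\beta_m$ and $w_0=K-K_0$. By (\ref{r1}) and Lemma \ref{round}$(i)$, every copy makes at most $K$ switches. For each fixed seed, the copy is an admissible strategy. We apply Lemma \ref{delay}, average over the seed, and use Lemma \ref{round}$(ii)$ and (\ref{r2}):
\[
m\big(J(\alpha)-Y^K\big)\le y_0^2+\frac{\kappa^2}4\log(1+y_0^2)+9\kappa^2+B_m .
\]
With constants depending only on $m$,
\[
y_0\le\sqrt{qD}+O\big((1+\lambda)^{-1/2}+K^{-1/2}\big).
\]
Since $D\le\lambda$, this gives $y_0^2\le qD+O(1+1/\rho)$ and $\log(1+y_0^2)\le\log(1+D)+O(1)$. The claim follows with $A_m=(1+4\beta_m)/(4q)$.

If $q\le K<2K_0$, choose $j$ uniformly in $\I$. Take the copy that catches up only once, the first time $\alpha$ is in $j$. It makes at most $q$ switches and never lags while $\alpha$ is in $j$. So $J(\alpha)-Y^K\le q\lambda/m$. Finally, $\lambda\le D+2\rho\lambda$ and $\rho\lambda=K/(q\rho)=O(1/\rho)$.\qed

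\section{The lower bound}
\subsection{A family of examples}
Identify $\I$ with $\mathbb Z/m\mathbb Z$. In our examples one mode, the \emph{target}, is better than the others. From time to time the target moves, and following it takes $q$ subsidised switches. A martingale $\Theta$ will serve as the Lagrange multiplier of the limit $K$.

Fix $h>0$ and an integer $M\ge0$ with $Mh<T$. Let $(\theta_l)_{0\le l\le M}$ be a chain, with $\theta_0$ deterministic, which moves from $\theta_l$ to $\theta_l^+$ with probability $r_lh$ and to $\theta_l^-$ otherwise. Here $\theta_l^\pm$ and $r_l$ are functions of the past. We require, for a constant $\bar\theta\ge\theta_0\ge0$,
\begin{equation}\label{chain}
\begin{gathered}
0\le\theta_l^-\le\theta_l^+\le\bar\theta,\qquad\theta_l^+-\theta_l^-\le\tfrac12,\qquad r_l=\frac1{1+\theta_l^+},\qquad r_lh\le1,\\
\theta_l=r_lh\,\theta_l^++(1-r_lh)\,\theta_l^- .
\end{gathered}
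\end{equation}

\begin{prop}\label{family}
For every such chain there are bounded data satisfying [A1]--[A3] with $a=\delta=1$ and
\[
V-V_K\ge\frac qm\,h\sum_{l<M}E[1-r_l]-\frac{K\theta_0}m-\bar\theta .
\]
\end{prop}
\textit{Proof.} \emph{Step 1: the target.} Divide $[0,T]$ into $M$ cycles followed by a final interval $[T',T]$, with $T'<T$. Each cycle consists of a first phase longer than $h$ and a second phase of positive length. Choose a continuous function $\varsigma$ with values in $[0,1]$, vanishing outside the first phases and with integral $h$ over each of them.

Let $G_l$ be an event determined by the past and by the Brownian increment over the second phase of cycle $l$, with conditional probability $r_lh$ at the start of that phase. The target $\iota$ is initially $1$. At the end of cycle $l$, on $G_l$, it increases by $1$ and $\theta_{l+1}=\theta_l^+$. Off $G_l$ it is unchanged and $\theta_{l+1}=\theta_l^-$.

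Within cycle $l$, define $\zeta$ and $\Theta$ as follows.
\begin{itemize}
\item In the first phase, $\zeta$ starts from $0$, $d\zeta=r_l\varsigma\,dt$, and $\Theta=\theta_l$.
\item In the second phase, $\zeta_t=\mathbb P(G_l\mid\mathcal F_t)$ and $\Theta=\zeta\theta_l^++(1-\zeta)\theta_l^-$.
\end{itemize}
Put
\[
z_\iota=1-\zeta,\qquad z_{\iota+1}=\zeta,\qquad z_i=0\ \text{ otherwise},\qquad k=(1-r_l)\varsigma .
\]
On $[T',T]$ let $k=0$, and freeze $z_i$ and $\Theta$. The processes $z_i$ are continuous and sum to $1$. The process $\Theta$ is a bounded nonnegative martingale, and in cycle $l$
\begin{equation}\label{Th}
\zeta\theta_l^++(1-\zeta)\theta_l^-\le\Theta\le\theta_l^-+\tfrac12 .
\end{equation}

\emph{Step 2: the data.} Let $b=1+2\bar\theta$. Put $c_{i,i-1}=z_i$, and $c_{ij}=b$ for all other pairs. Define $\Phi_i$ by
\[
\Phi_1=0,\qquad\Phi_i-\Phi_{i-1}=b\,(z_i-1/m),
\]
which is consistent because $\sum_iz_i=1$. Take a smooth $\chi$ equal to $1$ on $[0,T']$, with $\chi(T)=0$. Let $\mu_i\,dt$ be the drift of $\chi\Phi_i$, and set
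\[
g_{ij}=c_{ij}+\chi(\Phi_i-\Phi_j),\qquad\psi_i=-k\one_{[i\ne\iota]}+\mu_i .
\]
These data are bounded and continuous.

The terms in $\Phi$ cancel along a loop. A loop either is the full cycle $i\to i-1\to\cdots\to i$, of cost $1$, or contains a switch with $c_{ij}=b\ge1$. This gives [A1]. Condition [A2] holds since $g_{ij}(T)=c_{ij}(T)$. The terms in $\Phi$ also cancel in the drift of $S^\pi$, which is at most $r_l\varsigma+k-1\le0$. This gives [A3].

We shall twice use the following form of It\^o's formula. If $F_i$ are bounded continuous semimartingales with bounded drifts $\nu_i\,dt$, then for every admissible $\alpha$ and every $t\le T$,
\begin{equation}\label{ito}
E\Big[F_{u_t}(t)-F_1(0)-\int_0^t\nu_{u_s}(s)\,ds+\sum_{\tau_n<t}(F_{\xi_{n-1}}-F_{\xi_n})(\tau_n)\Big]=0 .
\end{equation}
Indeed, the bracket is a sum of integrals of indicators against bounded martingales.

Taking $F_i=\chi\Phi_i$ and $t=T$ gives $J(\alpha)=-\mathcal L(\alpha)$, where
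\[
\mathcal L(\alpha)=E\Big[\int_0^Tk\one_{[u_s\ne\iota]}\,ds+\sum_{\tau_n<T}c_{\xi_{n-1}\xi_n}(\tau_n)\Big]\ge0 .
\]
When the target moves from $\iota$ to $\iota+1$, the $q$ switches $\iota\to\iota-1\to\dots\to\iota+1$ all have $c=0$. Following the target thus gives $\mathcal L=0$, and so $V=0$.

\emph{Step 3: the multiplier.} Let $d_i\in\{0,\dots,q\}$ be the residue of $i-\iota$. In cycle $l$ put
\[
W_i=\frac{\Theta d_i}m+\zeta\theta_l^+\Big(\one_{[i=\iota]}-\frac1m\Big).
\]
The processes $W_i$ are continuous from one cycle to the next and take values in $[0,\bar\theta]$. They are martingales in the second phases. Since $r_l\theta_l^+=1-r_l$, the drift of $W_i$ is
\begin{equation}\label{drift}
k\Big(\frac qm-\one_{[i\ne\iota]}\Big)dt .
\end{equation}

We claim that, before $T'$,
\begin{equation}\label{dual}
W_i-W_j\le c_{ij}+\frac\Theta m\one_{[g_{ij}<0]} .
\end{equation}
If $j\ne i-1$, this follows from $b\ge\bar\theta$. For $j=i-1$, the difference $W_i-W_{i-1}$ equals
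\[
\frac\Theta m\ \text{ if }d_i\ge2,\qquad\frac\Theta m-\zeta\theta_l^+\ \text{ if }d_i=1,\qquad\frac\Theta m-(\Theta-\zeta\theta_l^+)\ \text{ if }d_i=0 .
\]
By (\ref{Th}) it is always at most $\Theta/m-z_i\theta_l^-$. This proves (\ref{dual}) when $g_{i,i-1}<0$. If $g_{i,i-1}\ge0$, then $z_i\ge b/(m(1+b))$. By the choice of $b$,
\[
z_i(1+\theta_l^-)\ge\frac{\theta_l^-+1/2}m\ge\frac\Theta m ,
\]
and (\ref{dual}) holds in this case too.

Now let $\alpha$ have at most $K$ subsidised switches. By optional sampling, the expected sum of $\Theta$ over their times is at most $K\,E[\Theta_T]=K\theta_0$. Apply (\ref{ito}) to $F_i=W_i$ with $t=T'$, and use (\ref{drift}) and (\ref{dual}). We obtain
\[
\mathcal L(\alpha)\ge\frac qm\,E\int_0^{T'}k\,ds-\frac{K\theta_0}m-\bar\theta ,
\]
which is the assertion.\qed

\subsection{Choice of the multiplier}
\begin{thm}\label{lower}
There is an absolute constant $C$ with the following property. For all $m\ge2$, $K\ge m-1$ and $a,\delta,T>0$, there are bounded data satisfying [A1]--[A3] such that
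\[
V-Y^K\ge V-V_K\ge\frac qm\,\delta\Big(D+\frac14\log(1+D)\Big)-C\delta\Big(1+\frac1\rho\Big).
\]
\end{thm}
\textit{Proof.} We may assume $\rho<1$, since otherwise $D=0$. Put $\epsilon=1-\rho$, so that $D=\lambda\epsilon^2$. Let $h=\lambda/(M+1)\le\frac12$ and
\[
s_*=\frac2{\rho\epsilon^2},\qquad s_l=s_*+\rho h(M-l).
\]

We define a martingale $(x_l)$ with $x_0=0$. Given $x_l$, put
\[
j_l=\frac1{2s_l}\one_{[|x_l|\le\epsilon/2]},\qquad y_l=x_l+j_l,\qquad r_l=\frac\rho{1+y_l}.
\]
Let $x_{l+1}=y_l$ with probability $r_lh$, and $x_{l+1}=x_l-j_lr_lh/(1-r_lh)$ otherwise.

Since $j_l\le\rho\epsilon^2/4$, induction shows that $|x_l|,|y_l|\le3\epsilon/4$, that $r_l\le1$, and that $|x_{l+1}-x_l|\le j_l$. Hence $\theta_l=(1+x_l)/\rho-1$ satisfies (\ref{chain}) with $\bar\theta=2/\rho$. Moreover $K\theta_0=q\lambda\rho\epsilon$.

For $|y|\le\frac34$ we have $1-\frac1{1+y}\ge y-y^2-4|y|^3$. Proposition \ref{family} therefore gives
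\begin{equation}\label{sum}
V-V_K\ge\frac qm\Big(D-h+\rho h\sum_{l<M}E\big[y_l-y_l^2-4|y_l|^3\big]\Big)-\frac2\rho .
\end{equation}

It remains to estimate the moments. The conditional variance of $x_{l+1}-x_l$ is
\begin{equation}\label{var}
\frac{j_l^2r_lh}{1-r_lh}\le(1+2h)(1+4|y_l|)\frac{\rho h}{4s_l^2}\le\frac{2\rho h}{s_l^2}.
\end{equation}
Up to step $l$, the predictable quadratic variation is thus at most $2/s_l$, and the increments are at most $1/(2s_l)$. The Burkholder--Rosenthal inequality gives $E[x_l^4]\le Cs_l^{-2}$. It follows that
\[
E|y_l|\le Cs_l^{-1/2},\qquad E|y_l|^3\le Cs_l^{-3/2}.
\]
Inserting the first bound in (\ref{var}) and summing, we get
\[
E[y_l^2]\le\frac{1+2h}{4s_l}+Cs_l^{-3/2}.
\]
By Chebyshev's inequality,
\[
E[y_l]=E[j_l]\ge\frac1{2s_l}\Big(1-\frac8{\epsilon^2s_l}\Big).
\]

As $M\to\infty$, the lower limit of $\rho h\sum_{l<M}E[y_l-y_l^2-4|y_l|^3]$ is therefore at least
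\[
\int_{s_*}^{s_*+\rho\lambda}\Big(\frac1{4s}-\frac C{s^{3/2}}-\frac4{\epsilon^2s^2}\Big)ds\ge\frac14\log\Big(1+\frac{\rho^2D}2\Big)-C .
\]
The right side is at least $\frac14\log(1+D)-C/\rho$, with a larger $C$. Taking $M$ large in (\ref{sum}) completes the proof.\qed

\begin{remark}
The leading term needs no randomness. For $\rho<1$, take $\theta_l^\pm=1/\rho-1$, $h=1/\rho$ and $M=\lceil\rho\lambda\rceil-1$ in Proposition \ref{family}. The data then depend on $t$ only, so they fit the Markovian framework of \cite[Section 4]{EF}, and $V-V_K\ge\delta(\frac qmD-\frac2\rho)$. Thus for every $K$ there are such data for which the limit $V$ of the scheme is strictly larger than the value under (H4). The examples giving the logarithmic term are adapted to the Brownian filtration; we do not claim that they are driven by a diffusion with Lipschitz coefficients.
\end{remark}

\end{document}
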